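# The Price of an Unknown Hessian in Tracking a Quadratic Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—A strongly convex quadratic with curvature between $\mu$ and $L=\kappa\mu$ is translated along an unknown path. The path is fixed in advance and moves by at most $d$ per step. One gradient with noise variance at most $\sigma^2$ is measured per step. We show that, over long horizons and in dimension large relative to the horizon, the smallest achievable worst-case time-averaged loss has order $Ld^2\log(2\kappa)+(d^2\sigma^4/\mu)^{1/3}$. The lower bound covers all adaptive randomized methods, and Aggregated Momentum with one random step size attains it. Without noise, a method that knows the Hessian has loss $Ld^2/2$, so not knowing it costs a factor of order $\log\kappa$. Also without noise, the best $m$-step linear method with deterministic constant coefficients has loss $\kappa^{1/(2m-1)+o(1)}Ld^2$. Thus each additional momentum vector improves the exponent.**

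## I. INTRODUCTION

For minimizing a fixed quadratic, one momentum term already gives the optimal convergence rate. Kosaty, Vakhitov, Granichin and Yuchi [1] carried momentum over to a drifting minimum with their Stochastic Fast Gradient for Tracking (SFGT). Their analysis rests on a dimension-free bound $D_\infty$ on the excess loss. They test the method on a translated quadratic, where it is outperformed under deterministic drift by a Kalman filter that is given the Hessian. We ask how far $D_\infty$ can be lowered on this model, and how much of the advantage of knowing the Hessian is unavoidable.

Constant-step gradient tracking is analyzed in [2], [3], and with noise in [4]. Madden, Becker and Dall'Anese [3] prove a lower bound of order $\sqrt\kappa\,d$ on the distance to the minimum, using functions whose Hessians change. It implies only order $Ld^2$ for the loss. Average loss $O(Ld^2)$ is attainable with order $\kappa$ exact gradients per step [5], while the one-gradient bound of [6] carries a power of $\kappa$. Recent work studies drift penalties of single-momentum methods [7] and accelerated tracking without strong convexity [8]. To our knowledge, all earlier dimension-free loss bounds with one gradient per step are polynomial in $\kappa$, and no noise-free lower bound above order $Ld^2$ was known for this model.

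We show that the correct factor for the time-averaged loss is $\log\kappa$. The method attaining it is Aggregated Momentum with geometrically spaced damping, due to Lucas, Sun, Zemel and Grosse [9]. We add a tuning and a random step size, a remedy for resonance familiar from Hamiltonian Monte Carlo [10].

The main contribution is the lower bound. It drives many modified copies of Nesterov's chain [11] at different frequencies and limits how well one sequence of gradients can serve all of them. It uses a finite-dimensional form of Krein's estimate for Volterra operators [12]. It also uses a random rotation argument in the spirit of the block Krylov reduction [13], [14]. For constant coefficients we use the conformal map of the gain margin problem [15], which was applied to static optimization in [16].

Section II states the problem and the algorithm. Section III gives the minimax result, and Section IV compares it with methods that have constant coefficients. The proofs are in the Appendix.

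## II. PROBLEM AND ALGORITHM FORMULATION

The losses are
$$f_n(x)=\tfrac12(x-\theta_n)^TQ(x-\theta_n),\qquad x\in\mathbb R^q. \tag{1}$$
At time $n\ge1$ a method chooses an estimate $\hat\theta_n$ and a query point $x_n$, and then receives
$$Y_n=Q(x_n-\theta_n)+\xi_n. \tag{2}$$
Both choices may be arbitrary measurable functions of $Y_1,\dots,Y_{n-1}$ and a random seed. The method knows the constants $\mu,L,d,\sigma$ below.

**Assumption 1.** The unknown matrix $Q$ is symmetric with spectrum in $[\mu,L]$, where $\mu>0$. We put $\kappa=L/\mu$.

**Assumption 2.** The unknown path is fixed in advance, $\theta_0=0$, and $\|\theta_n-\theta_{n-1}\|\le d$, where $d>0$.

**Assumption 3.** The vectors $\xi_n$ are independent of each other and of the seed, with $\mathbb E\xi_n=0$ and $\mathbb E\|\xi_n\|^2\le\sigma^2$.

We measure performance by the average loss
$$\mathcal L_N=\frac1N\sum_{n=1}^N\mathbb Ef_n(\hat\theta_n).$$

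**Note 1.** These problems satisfy the assumptions of [1] with drift constants $a=d$, $b=Ld^2/2$ and $c=Ld$. The bound $D_\infty$ in [1, (9)] is at least $c^2/(2\eta)$ with $\eta<\mu$. It therefore exceeds $\kappa Ld^2/2$ for every tuning.

We use the following form of Aggregated Momentum.

1) Let $m$ be the least positive integer with
$$4^m\ge2\kappa m,\qquad 8^m\ge\sigma^2/(\mu d)^2. \tag{3}$$
Put $h_0=4^{-m}/\mu$ and $\beta_i=1-2^{-i}$ for $0\le i<m$.

2) Draw $h$ uniformly from $[h_0,2h_0]$, once. Set $x_1=0$ and all $v_1^i=0$.

3) For $n\ge1$:

   a) Output $\hat\theta_n=x_n$ and measure $Y_n$.

   b) Set $v^i_{n+1}=\beta_iv^i_n-hY_n$ for each $i$.

   c) Set $x_{n+1}=x_n+\sum_iv^i_{n+1}$.

## III. MAIN RESULT

Throughout, $C$ and $c_0$ denote positive absolute constants that may change from line to line. Define
$$D_*=Ld^2\log(2\kappa)+\Big(\frac{d^2\sigma^4}{\mu}\Big)^{1/3}.$$

**Theorem 1.**

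*(a) Under Assumptions 1–3, the algorithm of Section II satisfies $\mathcal L_N\le CD_*$ for all $q$ and $N$. Moreover, for every fixed $h\in[h_0,2h_0]$ and every $n$,*
$$\mathbb Ef_n(\hat\theta_n)\le Cm^3D_*. \tag{4}$$

*(b) Let $N\ge\sqrt\kappa+2(\sigma/(\mu d))^{2/3}$ and $q\ge\kappa N^3$. For every method there is a problem satisfying Assumptions 1–3 on which $\mathcal L_N\ge c_0D_*$.*

**Note 2.** Suppose a guarantee bounds $\mathbb Ef_n(\hat\theta_n)$ by $D_\infty$ plus a vanishing transient, both independent of the dimension. Part (b) forces $D_\infty\ge c_0D_*$ for any method, on any class containing (1). For $\sigma=0$, (4) gives $D_\infty=O(Ld^2\log^4(2\kappa))$ on the class (1).

**Note 3.** Some growth of $q$ with $N$ is necessary for the logarithm in (b), because $q$ very distant queries determine $Q$ to any desired accuracy.

**Note 4.** The second term of $D_*$ is the classical rate for estimating a Lipschitz signal [17], and it also appears in [4]. It shows that the noise term in [1, (9)] needs a correction. In the notation of [1], take $L=\mu=\sigma=1$, $\gamma_0=\eta=1/2$, $h=d^{2/3}$, $\alpha_x=\sqrt h/2$ and the largest admissible $\epsilon$. That formula is then $O(d)$ as $d\to0$, whereas $D_*\ge d^{2/3}$. The noise part of $\alpha_n^2\|Y_n\|^2/(2\gamma_{n+1})$ in [1, Lemma 2] appears to have been omitted. Our proofs use no result of [1].

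The logarithm counts the time scales between $1$ and $\sqrt\kappa$. The algorithm damps each scale with its own momentum vector, and stability makes the vectors share a total step size of order $1/L$. The hard problem drifts on all these scales at once.

## IV. COMPARISON WITH CONSTANT-COEFFICIENT METHODS

In this section $\sigma=0$. An *$m$-step method* has zero initial conditions, outputs $\hat\theta_n=x_n$, and uses
$$x_{n+1}=\sum_{i=0}^{m-1}(A_ix_{n-i}-B_iY_{n-i}). \tag{5}$$
The coefficients are deterministic real numbers that may depend on $\mu,L,d$. Fix any $q\ge1$ and let
$$W_m(\kappa)=\inf_{\text{methods (5)}}\ \sup_{\text{problems}}\ \limsup_{N\to\infty}\frac{\mathcal L_N}{Ld^2}.$$

**Theorem 2.** *Let $\sigma=0$ and $\kappa\to\infty$.*

*(a) For every fixed $m\ge1$, $W_m(\kappa)=\kappa^{1/(2m-1)+o(1)}$.*

*(b) $\inf_mW_m(\kappa)=\Theta(\log^2\kappa)$.*

**Note 5.** With the constant parameters used in the simulations of [1], the query points of SFGT obey (5) with $m=2$. Its estimate is $\hat\theta_{n+1}=x_n-hY_n$ with $h<2/L$. If $Q\preceq(L/4)I$, then $f_n(x_n)\le8f_{n+1}(\hat\theta_{n+1})+Ld^2$. Applying Theorem 2(a) on $[\mu,L/4]$ shows that no such tuning has worst-case loss below $\kappa^{1/3-o(1)}Ld^2$.

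A method that knows $Q$ can output $\hat\theta_{n+1}=x_n-Q^{-1}Y_n=\theta_n$. Its loss is at most $Ld^2/2$, and random steps $\pm d$ show that this is optimal. Table I collects the results.

**TABLE I.** Optimal worst-case average loss without noise, in units of $Ld^2$.

| Class of methods | Loss |
|---|---|
| One-step (includes gradient descent) | $\kappa^{1+o(1)}$ |
| Two-step (includes Heavy Ball and Fast Gradient) | $\kappa^{1/3+o(1)}$ |
| $m$-step | $\kappa^{1/(2m-1)+o(1)}$ |
| Deterministic constant coefficients, any $m$ | $\Theta(\log^2\kappa)$ |
| All gradient-only methods, high dimension | $\Theta(\log\kappa)$ |
| Methods that know $Q$ | $1/2$ |

## V. CONCLUSIONS

We have determined, up to absolute constants, the dimension-free minimax average loss for tracking a translated quadratic. The polynomial dependence on $\kappa$ in [1] can be reduced to one logarithm and no further. No method (5) of fixed order attains this. The upper bounds concern quadratics only. For the loss at each individual time with $\sigma=0$, the optimal factor lies between $\log\kappa$ and $\log^4\kappa$, and its exact order remains open.

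## VI. APPENDIX

### A. The upper bound

Let $R\ge2$, $\gamma_i=R^{-i}$ and $\beta_i=1-\gamma_i$ for $0\le i<m$. Put $\gamma=\gamma_{m-1}$ and
$$M(z)=\sum_{i=0}^{m-1}\frac1{1-\beta_iz},\qquad \chi_t(z)=z^{-1}-1+tM(z).$$

**Lemma 1.** *Let $0<t\le1/m$. Then $z\chi_t(z)$ has no zeros in $|z|\le1$. For $|z|=1$ and $w=z^{-1}-1$,*
$$\frac t{|\chi_t(z)|^2}\le\begin{cases}6,&|w|\ge\sqrt2,\\ 16mR,&\gamma\le|w|\le\sqrt2,\\ 64\gamma^2/t,&|w|\le\gamma.\end{cases} \tag{6}$$
*In the middle case, also $\int_{\mathbb R}|\chi_t(z)|^{-2}dt\le\pi\sqrt{8R}$.*

*Proof.* Put $p=(1-z)/(1+z)$ and $c_i=(1-\beta_i)/(1+\beta_i)\in(0,1]$. Direct substitution gives
$$\frac{z\chi_t(z)}{1+z}=p+\sum_i\frac t{2(1+\beta_i)}\Big(c_i-p+\frac{1-c_i^2}{p+c_i}\Big).$$
The total coefficient of the linear term $p$ is at least $1/2$. Hence the real part is positive when $\operatorname{Re}p\ge0$. Also $\chi_t(-1)\le-1$. This proves the first claim.

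By symmetry, take $z=e^{-\mathrm i\omega}$ with $0\le\omega\le\pi$. We have $\chi_t=w+tM$ and $|1-\beta_iz|^2=\gamma_i^2+\beta_i|w|^2$.

If $|w|\ge\sqrt2$, then $\operatorname{Re}z\le0$. So $|M|\le m$ and $|\chi_t|\ge\sqrt2-1$.

In the middle case, $\sin\omega\ge|w|/\sqrt2$, and some $i$ has $R^{-1/2}\le|w|/\gamma_i\le R^{1/2}$. Therefore
$$\Delta:=\operatorname{Im}(w\overline M)=\sum_i\frac{\gamma_i\sin\omega}{\gamma_i^2+\beta_i|w|^2}\ge(8R)^{-1/2}.$$
The integral in the statement equals $\pi/\Delta$. Furthermore $|\chi_t|\ge\Delta/|M|$ and $|\chi_t|\ge t\Delta/|w|$. Since $|w|\le2|1-\beta_iz|$, we have $|wM|\le2m$. Thus $t/|\chi_t|^2\le2m/\Delta^2\le16mR$.

If $|w|\le\gamma$, then $\arg M\in[-\pi/4,0]$, and either $w=0$ or $\arg w\in[\pi/2,2\pi/3]$. Also $\operatorname{Re}M\ge\gamma/(\gamma^2+|w|^2)\ge1/(2\gamma)$. Hence $|\chi_t|\ge t|M|\sin(\pi/12)\ge t/(8\gamma)$. ∎

*Proof of Theorem 1(a).* We first check that
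$$d^2/h_0=\mu d^24^m\le CD_*. \tag{7}$$
This is clear for $m=1$. Otherwise one condition in (3) fails at $m-1$. If the first fails, then $2^{m-1}<2\kappa$, and so $4^m<8\kappa\log_2(2\kappa)$. If the second fails, then $4^m<4(\sigma/(\mu d))^{4/3}$. Either case gives (7).

Work in one eigen-coordinate of $Q$, with eigenvalue $\lambda$. Put $t=h\lambda$, $e_n=x_n-\theta_n$ and $u_n=\theta_n-\theta_{n-1}$. For the generating functions $e(z)=\sum_{n\ge1}e_nz^n$ and so on, the algorithm gives
$$e(z)=-\frac{y(z)}{z\chi_t(z)},\qquad y(z)=u(z)+hzM(z)\xi(z). \tag{8}$$
Here $R=2$ and $\gamma^2/4=4^{-m}\le t\le1/m$. Use the integral bound of Lemma 1 in the middle case and (6) in the other two. For every $|z|=1$ this gives
$$\mathbb E_h\frac{\lambda}{|\chi_{h\lambda}(z)|^2}=\frac1{h_0}\int_{h_0\lambda}^{2h_0\lambda}\frac{dt}{|\chi_t(z)|^2}\le\frac{256}{h_0}. \tag{9}$$
The mean of $|M|^2$ on the unit circle is at most $(\sum_i2^{i/2})^2\le6\cdot2^m$.

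The errors up to time $N$ do not change if $u_n$ and $\xi_n$ are set to zero for $n>N$. Apply Parseval's identity to (8), use Assumption 3 and (9), and sum over coordinates. We obtain
$$\mathcal L_N\le\frac{128}{h_0}\big(d^2+24h_0^22^m\sigma^2\big)\le\frac{3200\,d^2}{h_0},$$
where the last step uses (3). Together with (7), this proves the first claim.

For (4), fix $h$ and write $1/\chi_t=\sum_{k\ge1}\tau_kz^k$. By (6), $t\|1/\chi_t\|_\infty^2\le256m$. The function $1/\chi_t$ is rational of degree $m$, so it takes each value at most $m$ times. The area formula gives
$$\sum_kk\tau_k^2\le m\|1/\chi_t\|_\infty^2.$$
On the unit circle $|\chi_t'|\le4^m$, so $\sum_kk^2\tau_k^2\le16^m\|1/\chi_t\|_\infty^4$. With $w_k=k+64^{-m}k^2$ it follows that
$$t\sum_kw_k\tau_k^2\le Cm^2,\qquad\sum_k1/w_k\le Cm.$$
By (8) and the Cauchy–Schwarz inequality,
$$\lambda e_n^2\le\frac{Cm^2}h\sum_{k=1}^n\frac{y_{n+1-k}^2}{w_k}.$$
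The full vectors satisfy $\mathbb E\|y_j\|^2\le d^2+24h_0^22^m\sigma^2\le25d^2$. Summing over coordinates and using (7) proves (4). ∎

### B. The lower bound for all methods

**Definition.** A *span run* on a noise-free problem is a sequence of pairs $x_n,\hat\theta_n\in\operatorname{span}\{g_1,\dots,g_{n-1}\}$, where $g_n=Q(x_n-\theta_n)$.

Fix an integer $T\ge2$ and let $r=T-1$. Let $\mathcal H$ be the Euclidean space of sequences $\psi(0),\dots,\psi(T)\in\mathbb R^r$, extended by zero beyond site $T$. We regard it as $r$ chains $\psi_j(\cdot)$. Define
$$(S\psi)(k)=\psi(k+1),\qquad V=S+S^2+\cdots,\qquad E\psi=\sum_k\psi(k)\in\mathbb R^r.$$
We write $s_1\ge s_2\ge\cdots$ for singular values.

**Lemma 2.** *Let $\mathcal K\subset\mathcal H$ be an $S$-invariant subspace of dimension $D$. The restrictions of $E$ and $V$ to $\mathcal K$ satisfy*
$$\sum_js_j(E)^2=D,\qquad s_j(V)\le2D/j\quad(1\le j\le D).$$

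*Proof.* The operator $V$ maps $\mathcal K$ into itself and is nilpotent. Put $A=V+I/2$ on $\mathcal K$. The identity $\|E\psi\|^2=\|\psi\|^2+2\langle V\psi,\psi\rangle$ says that $A+A^T=E^TE\succeq0$. Taking traces gives the first claim. For $t>0$,
$$e^{tD}\ge(1+t/2)^{2D}=\det\big((I+tA)^T(I+tA)\big)\ge\det(I+t^2A^TA)\ge(ts_j(A))^{2j}.$$
The choice $t=2j/D$ gives $s_j(A)\le eD/(2j)$. Hence $s_j(V)\le s_j(A)+1/2\le2D/j$. ∎

We now construct the hard problem. Let $\kappa\ge36$, $T=\lfloor\sqrt\kappa/3\rfloor$ and $\nu=4/(\kappa-1)$, so that $\nu T(T+1)\le1$. Put $a_j=j/T$ and $\mathbf a=\operatorname{diag}(a_1,\dots,a_r)$. Define the symmetric operator $J$ by
$$\langle\psi,J\psi\rangle=\sum_{j=1}^r\Big[a_j\psi_j(0)^2+\sum_{k=0}^T\big(\psi_j(k+1)-\psi_j(k)\big)^2\Big].$$
Let $\delta_j$ be the unit vector at site $0$ of chain $j$, and let $H=\sum_{j=1}^r1/j$. For $0\le n\le T$ set
$$Q=\frac{L-\mu}4(J+\nu I),\qquad\theta_n=B\sum_{j=1}^r\frac{\sin(\pi jn/T)}j\,Q^{-1/2}\delta_j,\qquad B^2=\frac{(L-\mu)Td^2}{4\pi^2H}. \tag{10}$$

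**Lemma 3.** *The problem (10) satisfies Assumptions 1 and 2, and $\theta_T=0$. Every span run on it has*
$$\bar f:=\frac1T\sum_{n=1}^Tf_n(\hat\theta_n)\ge c_0Ld^2\log\kappa.$$

*Proof.* **Admissibility.** The operator $J$ is positive semidefinite with absolute row sums at most $4$, which gives Assumption 1. The vectors $Q^{-1/2}\delta_j$ lie in different chains, and
$$\|Q^{-1/2}\delta_j\|^2=\max_{\psi\ne0}\frac{\psi_j(0)^2}{\langle\psi,Q\psi\rangle}\le\frac{4T}{(L-\mu)j}.$$
Therefore $\|\theta_n-\theta_{n-1}\|^2\le B^2(\pi/T)^2\cdot4TH/(L-\mu)=d^2$.

**An invariant subspace.** Put $P=I-(2+\nu)S+S^2$. Whenever $\psi(T)=0$,
$$S(J+\nu I)\psi=-P\psi. \tag{11}$$
Let $\mathcal K_0=\operatorname{span}\{\delta_j\}$ and $\mathcal K_n=\mathcal K_{n-1}+\mathbb RQ^{1/2}g_n$. The vector $\psi_n=Q^{1/2}(x_n-\theta_n)$ lies in $\mathcal K_{n-1}$, and $Q^{1/2}g_n=Q\psi_n$. By induction and (11), for $n\le T$ the space $\mathcal K_n$ is supported on sites $0,\dots,n$ and is $S$-invariant. We will apply Lemma 2 to $\mathcal K=\mathcal K_T$, whose dimension satisfies $r\le D\le2T$.

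**A quantity that gradients cannot change.** Define $\Lambda:\mathcal H\to\mathbb R^r$ by
$$\Lambda\phi=\big[(I-S+\mathbf aS)P^{-1}\phi\big](0)=\phi(0)+\big[((1+\nu)I+\mathbf a-S)P^{-1}S\phi\big](0).$$
Then $\Lambda\delta_j=\mathbf e_j$, the $j$th basis vector. At site $0$ we have
$$[(J+\nu I)\psi](0)=((1+\nu)I+\mathbf a)\psi(0)-\psi(1).$$
The second expression for $\Lambda$ and (11) now give $\Lambda Q\psi=0$ whenever $\psi(T)=0$. In particular, $\Lambda Q^{1/2}\hat\theta_n=0$.

Since $P=(I-S)^2-\nu S$, the first expression gives
$$\Lambda=(E+\mathbf aEV)\Xi,\qquad\Xi=\Big(I-\nu\sum_{k=1}^TkS^k\Big)^{-1}. \tag{12}$$
The operator $\Xi$ is a polynomial in $S$, so it preserves $\mathcal K$. Also $\|\Xi\|\le2$, because $\nu T(T+1)\le1$.

**Separating the frequencies.** Put
$$p_j=\frac2T\sum_{n=1}^T\sin(\pi jn/T)\,Q^{1/2}(\theta_n-\hat\theta_n)\in\mathcal K.$$
Orthogonality of the sines gives $\Lambda p_j=(B/j)\mathbf e_j$ and $\sum_j\|p_j\|^2\le4\bar f$. Define $\Psi:\mathbb R^r\to\mathcal K$ by $\Psi\mathbf e_j=\Xi p_j$. By (12),
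$$\operatorname{diag}(B/j)=E\Psi+\mathbf aEV\Psi,\qquad\sum_js_j(\Psi)^2\le16\bar f. \tag{13}$$

Fix $j$ with $k=4j-3\le r$. Any linear map has norm at most its $j$th singular value on a subspace of codimension at most $j-1$. By imposing at most $4(j-1)$ linear conditions, we can therefore find a unit vector $y\in\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_k\}$ with
$$\|\Psi y\|\le s_j(\Psi),\qquad\|E\Psi y\|\le s_j(E)\|\Psi y\|,$$
$$\|V\Psi y\|\le s_j(V)\|\Psi y\|,\qquad\|EV\Psi y\|\le s_j(E)\|V\Psi y\|.$$
Apply (13) to $y$ and keep the first $k$ coordinates. Since $a_k\le4j/T$ and $s_j(V)\le4T/j$,
$$\frac B{4j-3}\le s_j(E)s_j(\Psi)\big(1+a_ks_j(V)\big)\le17s_j(E)s_j(\Psi).$$
Sum over these $j$ and use the Cauchy–Schwarz inequality, Lemma 2 and (13):
$$BH/4\le17\sqrt{2T}\sqrt{16\bar f}.$$
Thus $\bar f\ge c_0B^2H^2/T\ge c_0(L-\mu)d^2H$. Finally, $H\ge\log T\ge c_0\log\kappa$. ∎

**Lemma 4.** *Suppose every span run of length $N$ on some noise-free problem in $\mathbb R^{q_0}$ has average loss at least $\ell$. If $q\ge8Nq_0^2$, then every method has $\mathcal L_N\ge\ell/4$ on some noise-free problem in $\mathbb R^q$ with the same $\mu,L,d$.*

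*Proof.* Let $Q$ be the direct sum of $8Nq_0$ copies of the given matrix, padded to dimension $q$ with one of its eigenvalues. Place the path $\theta_n$ in the first copy $\mathcal F$. Fix the seed and run the method on $(UQU^T,U\theta_n)$, where $U$ is a uniformly random orthogonal matrix. Denote the queries, estimates and gradients multiplied by $U^T$ by $\tilde x_n$, $\tilde\theta_n$ and $\tilde g_n=Q(\tilde x_n-\theta_n)$.

We generate $U$ during the run, using independent standard Gaussian vectors $\zeta_1,\dots,\zeta_{2N}$ and further independent randomness. At each stage $U$ has been revealed on a subspace $X$, and it is conditionally uniform among its orthogonal extensions. There are two kinds of update.

- The method produces a query or an estimate whose component $x'$ orthogonal to $UX$ is nonzero. Then $U^Tx'/\|x'\|$ is conditionally uniform on the unit sphere of $X^\perp$. We generate it by projecting a fresh $\zeta_i$ on $X^\perp$ and normalizing, and we add it to $X$.
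- Once $\tilde x_n$ is revealed, $\tilde g_n$ is determined. We sample $U\tilde g_n$ from its conditional law and add $\tilde g_n$ to $X$.

Both updates preserve conditional uniformity. In this coupling,
$$\tilde x_n,\tilde\theta_n\in\operatorname{span}\{\zeta_1,\dots,\zeta_{2N},\tilde g_1,\dots,\tilde g_{n-1}\}. \tag{14}$$

Let $Z$ be the smallest $Q$-invariant subspace containing all the $\zeta_i$. Since $Q$ has at most $q_0$ distinct eigenvalues, $\dim Z\le2Nq_0$. The law of $Z$ is invariant under permutations of the copies. Hence the orthogonal projections satisfy $\mathbb E\operatorname{tr}(\Pi_Z\Pi_{\mathcal F})\le1/4$. By Markov's inequality, with probability at least $1/2$ the projection $\Pi=I-\Pi_Z$ satisfies
$$\|\Pi v\|^2\ge\|v\|^2/2\quad\text{for all }v\in\mathcal F. \tag{15}$$

Use the coefficients of the gradients in (14) to define a span run $x_n',\theta_n',g_n'$ in $\mathcal F$. The projection $\Pi$ commutes with $Q$ and annihilates the $\zeta_i$. By induction, $\Pi x_n'=\Pi\tilde x_n$, $\Pi g_n'=\Pi\tilde g_n$ and $\Pi\theta_n'=\Pi\tilde\theta_n$. On the event (15),
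$$\|Q^{1/2}(\tilde\theta_n-\theta_n)\|^2\ge\|\Pi Q^{1/2}(\theta_n'-\theta_n)\|^2\ge\tfrac12\|Q^{1/2}(\theta_n'-\theta_n)\|^2.$$
The average loss thus has expectation at least $\ell/4$ over $U$ and the seed. Some fixed $U$ attains this value. ∎

*Proof of Theorem 1(b).* It suffices to treat the two terms of $D_*$ separately. A lower bound averaged over random problems also holds for one of them.

For the first term take $\xi_n=0$. If $\kappa<36$, let $Q=LI$ and let $\theta_n$ make independent fair steps $\pm d$ along one axis. The estimate $\hat\theta_n$ is independent of the $n$th step, so its expected loss is at least $Ld^2/2$.

If $\kappa\ge36$, take $\lfloor N/T\rfloor$ orthogonal copies of (10). Run the path of copy $i$ during the $i$th block of $T$ steps, and keep it at zero otherwise. The component of a span run in copy $i$ vanishes before that block and is a span run for (10) during it. The blocks cover at least $N/2$ steps, so Lemma 3 gives $\ell\ge c_0Ld^2\log\kappa$. Here $q_0\le NT$ and $8Nq_0^2\le\kappa N^3$, so Lemma 4 applies.

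If $\sigma<\mu d$, the second term is at most $Ld^2$. Otherwise we use the standard testing argument [17]. Put $\tau=\lfloor(\sigma/(\mu d))^{2/3}\rfloor$ and $Q=\mu I$. Place the drift and $N(0,\sigma^2)$ noise on one axis. Whatever the queries, observing $Y_n$ is equivalent to observing $\theta_n$ with $N(0,\sigma^2/\mu^2)$ noise.

On successive blocks of length $2\tau$, let the path be $\pm d\min(k,2\tau-k)$, $1\le k\le2\tau$, with independent fair signs. The squared norm $A$ of one block satisfies
$$\tfrac23d^2\tau^3\le A\le d^2\tau^3\le\sigma^2/\mu^2.$$
Hence every test of a block's sign errs with probability at least $\Pr(N(0,1)>1)>0.15$. The test that selects the path nearer to the estimates errs only if their total squared error on the block is at least $A$. Therefore $\mathcal L_N\ge c_0\mu d^2\tau^2\ge c_0(d^2\sigma^4/\mu)^{1/3}$. ∎

### C. Constant coefficients

Normalize $L=d=1$. For a method (5), $x(z)=-K(z)Y(z)$, where $K$ is a real rational function of degree at most $m$ with $K(0)=0$. Write $K(z)=k(p)$ with $p=(1-z)/(1+z)$, so that $k(1)=0$.

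**Lemma 5.** *If $\limsup_N\mathcal L_N\le W$ on all scalar problems, then*
$$|p|\,|k(p)+s|\ge\frac{\sqrt s}{4\sqrt W}\qquad(\operatorname{Re}p\ge0,\ p\ne0,\ 1\le s\le\kappa). \tag{16}$$
*Moreover, $F=\sqrt{(k+1)/(k+\kappa)}$ is analytic with positive real part in $\operatorname{Re}p>0$, and $F(1)=\kappa^{-1/2}$.*

*Proof.* For $Q=\lambda=1/s$ we have $e(z)=-G(z)u(z)$, where $G=1/((1-z)(1+\lambda K))$. Take $u_n=e^{\mathrm i\omega n}$. Its real and imaginary parts are admissible increments, so $\limsup_NN^{-1}\sum_{n\le N}|e_n|^2\le4Ws$. Hence $e(z)$, and with it $G$, is analytic in $|z|<1$.

The upper limit of the Abel means of $|e_n|$ is at most that of their Cesàro means. Therefore
$$\limsup_{\rho\uparrow1}|G(\rho e^{-\mathrm i\omega})|=\limsup_{\rho\uparrow1}(1-\rho)|e(\rho e^{-\mathrm i\omega})|\le2\sqrt{Ws}.$$
As $G$ is rational, the maximum principle gives the same bound on the closed disc. Now $|1-z|\le2|p|$ yields (16).

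In particular, $k$ omits $[-\kappa,-1]$. So $(k+1)/(k+\kappa)$ omits $(-\infty,0]$ and $\infty$, which gives the claim about $F$. ∎

*Proof of Theorem 2.* **Upper bounds.** Since $\beta_0=0$, Aggregated Momentum with $m$ vectors and a fixed $h$ has the form (5). For (a), take $R=\kappa^{1/(2m-1)}\ge2$, $\beta_i=1-R^{-i}$ and $h=1/m$. Then $\gamma^2/t\le mR$. By (6), (8) and Parseval's identity, $W_m\le32m^2R$. For (b), use the tuning of Section II with $h=h_0$. The same argument gives $\mathcal L_N\le Cm/h_0\le C\log^2(2\kappa)$.

**Lower bound in (b).** We may take $W\ge1$ in Lemma 5. At a point $p=\mathrm i\omega$ with $\operatorname{Re}F\le1/2$, choose $s=(1+\kappa|F|^2)/(1+|F|^2)\in[1,\kappa]$. Since $k=(\kappa F^2-1)/(1-F^2)$ and $|1-F^2|\ge1/2$,
$$|k+s|=\frac{2(\kappa-1)|F|\operatorname{Re}F}{|1-F^2|(1+|F|^2)}\le4\sqrt{\kappa s}\operatorname{Re}F.$$
By (16), $\operatorname{Re}F(\mathrm i\omega)\ge1/(16\sqrt{\kappa W}|\omega|)$. For $|\omega|\ge\kappa^{-1/2}$ this inequality also holds when $\operatorname{Re}F>1/2$. The Poisson formula gives
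$$\kappa^{-1/2}\ge\frac1\pi\int_{\kappa^{-1/2}\le|\omega|\le1}\frac{\operatorname{Re}F(\mathrm i\omega)}{1+\omega^2}\,d\omega\ge\frac{\log\kappa}{32\pi\sqrt{\kappa W}}.$$
Thus $W\ge c_0\log^2\kappa$.

**Lower bound in (a).** Suppose that (16) holds with $W=\kappa^\varepsilon$ for a sequence of methods with $\kappa\to\infty$. We show that $\varepsilon\ge1/(2m-1)$.

Pass to a subsequence on which the numbers of finite zeros and poles of $k$ are constant, and on which $-\log|\zeta|/\log\kappa$ converges in $[-\infty,\infty]$ for each zero or pole $\zeta$. Call these limits *levels*. The zero at $p=1$ has level $0$.

Let $x>0$ have distance $\delta(x)>0$ from the set of levels. Let $j(x)$ be the number of poles minus the number of zeros with level above $x$, counted with multiplicity. Factoring $k$ gives, uniformly for $1/2\le|p|\kappa^x\le2$,
$$k(p)=A\,p^{-j(x)}\big(1+O(\kappa^{-\delta(x)+o(1)})\big). \tag{17}$$
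The number $A=A(\kappa,x)$ is real, because conjugate roots have equal moduli.

Along a further subsequence, $\varphi(x)=\lim\log|k(\kappa^{-x})|/\log\kappa$ exists in $[-\infty,\infty]$ away from the levels. Indeed, the difference of these ratios at any two such points converges to the integral of $j$ between them. Two estimates control $\varphi$.

- Taking $s=1$ in (16) gives $\max(\varphi(x),0)\ge x-\varepsilon/2$.
- Harnack's inequality gives $0<F(p)\le\kappa^{-1/2}/p$ for real $0<p\le1$. Hence $\varphi(x)\le2x$ for $x<1/2$.

So $\varphi$ is finite. It extends to a continuous piecewise linear function on $[0,\infty)$ with slope $j$, with $\varphi(0)\le0$ and $\varphi(x)\to\infty$.

Let $x_1$ be the first point where $\varphi=1$, and let $x_0$ be the last earlier point where $\varphi=0$. Put $\psi(x)=2x-\varphi(x)$. For $x\in(x_0,x_1)$ that is not a level, the number $s=|A|\kappa^{jx}=\kappa^{\varphi(x)+o(1)}$ eventually lies in $[1,\kappa]$. We draw three conclusions.

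1. We have $j(x)\le2$. Otherwise $Ap_0^{-j}=-s$ for some $p_0$ with $|p_0|=\kappa^{-x}$ and $|\arg p_0|\le\pi/3$. By (17) and Rouché's theorem, $k+s$ then vanishes in the right half-plane, contrary to (16). Thus $\psi$ is nondecreasing on $[x_0,x_1]$, and $\psi\ge\psi(x_0)=2x_0\ge0$ there.
2. Inequality (16) at $p=\kappa^{-x}$ gives $\psi(x)\le\varepsilon$.
3. If $j(x)=2$, then $Ap^{-2}=-s$ at $p=\kappa^{-x}$ or at $p=\mathrm i\kappa^{-x}$. At that point (16) and (17) give $\psi(x)+2\delta(x)\le\varepsilon$.

The levels cut $(x_0,x_1)$ into intervals. On those with slope at most $1$ we have $\varphi'\le\psi'$. By conclusions 1 and 2, together they increase $\varphi$ by at most $\varepsilon$. Each interval with slope $2$ has length at most $\varepsilon$, by conclusion 3 at its midpoint.

On an interval with slope $2$, the number of poles of higher level lies in $\{2,\dots,m\}$. Two such intervals are separated by at least one level, and by equally many poles and zeros. They are therefore separated by at least one pole. So there are at most $m-1$ such intervals, and
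$$1=\varphi(x_1)-\varphi(x_0)\le\varepsilon+2(m-1)\varepsilon.$$
This is the required inequality. ∎

## REFERENCES

[1] D. Kosaty, A. Vakhitov, O. Granichin, and M. Yuchi, "Stochastic fast gradient for tracking," in *Proc. American Control Conference*, 2019.

[2] A. Y. Popkov, "Gradient methods for nonstationary unconstrained optimization problems," *Automation and Remote Control*, vol. 66, no. 6, pp. 883–891, 2005.

[3] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400, 2020.

[4] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, "Stochastic optimization under distributional drift," *Journal of Machine Learning Research*, vol. 24, 2023.

[5] L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou, "Improved dynamic regret for non-degenerate functions," in *Advances in Neural Information Processing Systems*, 2017.

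[6] T.-J. Chang and S. Shahrampour, "Unconstrained online optimization: Dynamic regret analysis of strongly convex and smooth problems," arXiv:2006.03912, 2020.

[7] S. Sahu, C. J. Hogan, and M. T. Wells, "On the provable suboptimality of momentum SGD in nonstationary stochastic optimization," arXiv:2601.12238, 2026.

[8] T. Kamijima, N. Marumo, and A. Takeda, "Accelerated proximal gradient method for non-strongly convex time-varying optimization," arXiv:2610.11425, 2026.

[9] J. Lucas, S. Sun, R. Zemel, and R. Grosse, "Aggregated momentum: Stability through passive damping," in *Proc. ICLR*, 2019.

[10] R. M. Neal, "MCMC using Hamiltonian dynamics," in *Handbook of Markov Chain Monte Carlo*. Chapman & Hall/CRC, 2011.

[11] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[12] I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society, 1970.

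[13] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," arXiv:2304.02599, 2023.

[14] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[15] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *International Journal of Control*, vol. 32, 1980.

[16] V. Ugrinovskii, I. R. Petersen, and I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," *Automatica*, vol. 155, 2023.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
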